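# On the Simplex, the Base Phase of WSqD Cannot Be Reused Without Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The WSqD schedule of Ma and Chen combines a horizon-free inverse-square-root base with a linear cooldown over the last fraction $\alpha$ of training. For stochastic mirror descent it guarantees last-iterate error $O(\log(1/\alpha)/\sqrt T)$, provided that the Bregman diameter is finite. This condition excludes the entropy on the $d$-simplex, and we determine what happens there.

For every $d\ge3$, the worst-case error of WSqD is $\Theta(\log T/\sqrt T)$, and we find its exact leading constant. For $d=2$ it is $\Theta(\sqrt{\log T/T})$. No other schedule restores the guarantee. Over all horizon-free bases and all cooldowns, the best asymptotic error is $(1+o_d(1))\sqrt{8\log d/(\alpha T)}$, which is attained by skipping the base phase altogether. Even with a known horizon, the best last iterate is asymptotically a factor of two worse than the classical guarantee for averaging. A horizon-free weight decay restores the $O(\log(1/\alpha)/\sqrt T)$ bound.

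**Keywords:** learning rate schedule; continued training; stochastic mirror descent; exponentiated gradient; last-iterate lower bounds

## 1 Introduction

Schedules designed for continued training have two parts. A base phase is shared by all horizons, and a short cooldown branches off once the horizon $T$ is chosen. Ma and Chen (2026) proposed one such schedule, WSqD. With $n=\min\{\lceil\alpha T\rceil,T-1\}$ cooldown steps starting at $\tau=T-n$, it is

$$
\eta_t^{\mathrm{WSqD}}=\begin{cases}\dfrac{c_0}{\sqrt{t+T_0}},&1\le t<\tau,\\[8pt]\dfrac{c_0}{\sqrt{\tau+T_0}}\cdot\dfrac{T-t}{n},&\tau\le t<T.\end{cases}\tag{1}
$$

They proved that, for $\alpha<1/2$ and $T\ge\max\{2T_0,4/\alpha\}$, stochastic mirror descent on a convex $G$-Lipschitz objective satisfies

$$
\mathbb E[f(w_T)-f^*]\le\Big(\frac{R_\psi^2}{c_0}+c_0G^2\Big)\frac{120+2\log(1/\alpha)}{\sqrt T},\qquad R_\psi^2=\sup_{u,w}D_\psi(u,w).\tag{2}
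$$

A fresh run of $\alpha T$ steps would guarantee only $O(1/\sqrt{\alpha T})$. The improvement from $1/\sqrt\alpha$ to $\log(1/\alpha)$ measures the value of the base phase.

The standard non-Euclidean instance of mirror descent is exponentiated gradient. Its Bregman divergence is the Kullback–Leibler divergence, so $R_\psi=\infty$ and (2) says nothing. When the horizon is known in advance, the diameter assumption is unnecessary, and the divergence from the initial point is enough (Liu and Zhou, 2024). This suggests the following question.

> *Is a horizon-free base phase still worth anything when the Bregman diameter is infinite?*

### 1.1 Prior approaches

Write $S=\sum_t\eta_t$ and $V=\sum_t\eta_t^2$. The classical analysis bounds the error of averaged exponentiated gradient by $(\log d+G^2V/2)/S$ (Beck and Teboulle, 2003; Nemirovski et al., 2009). Last-iterate analyses contain a similar term. An inverse-square-root base has $V\asymp\log T$, so these bounds lose a logarithm.

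With a finite diameter, the loss is an artifact, because the analysis can be restarted at time $T/2$. To our knowledge, it was not known whether the loss is real for a fixed convex objective on the simplex. The known logarithmic lower bounds on bounded domains (Harvey et al., 2019; Beretta et al., 2026) come from the final steps of the run, and (2) shows that a cooldown removes them.

### 1.2 This paper

We show that the loss is real and that it arises during the base phase. Our contributions are as follows.

- *The rate of WSqD.* Theorem 1 gives its exact asymptotic error for every $d\ge3$, and its order for $d=2$.
- *All bases and all cooldowns.* Theorem 2 shows that no horizon-free base improves asymptotically on starting from scratch. The constant is sharp as $d\to\infty$.
- *Known horizons.* Theorem 3 gives the exact limiting error of every Lipschitz decay-to-zero shape, including WSD and cosine decay to zero.
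- *A remedy.* Theorem 4 recovers the rate in (2) without a diameter bound, by adding weight decay to the base phase.

**Comparison with online lower bounds.** The closest earlier result is due to Orabona and Pál (2018). They showed that entropic mirror descent with decreasing steps can suffer linear regret. Their adversary drives the iterate into a corner and then reverses the losses. A fixed objective cannot reverse itself, and its mean gradient never points the update away from a minimizer. In our instances it is unbiased noise that carries the iterate away.

## 2 Theoretical analysis

### 2.1 Problem setup and assumptions

We minimize $f$ over the probability simplex in $\mathbb R^d$. Let $w^*$ be a minimizer and $f^*=f(w^*)$. Starting from the uniform vector $w_1$, exponentiated gradient sets

$$
w_{t+1}(i)\propto w_t(i)\exp\big(-\eta_t\widehat g_t(i)\big),\qquad 1\le t<T.\tag{3}
$$

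A *schedule* is any deterministic nonnegative sequence $\eta=(\eta_1,\dots,\eta_{T-1})$. Let $\mathcal F_t$ denote the history before $\widehat g_t$ is drawn. We keep the Lipschitz and oracle assumptions of Ma and Chen.

**Assumption 1 (Bounded subgradients).** The function $f:\mathbb R^d\to\mathbb R$ is convex. Its subgradients, and almost surely the vectors $\widehat g_t$, have $\ell_\infty$ norm at most $G$.

**Assumption 2 (Unbiased oracle).** For every $t$, $\mathbb E[\widehat g_t\mid\mathcal F_t]\in\partial f(w_t)$.

Let $\mathcal E_d(\eta)$ be the supremum of $\mathbb E[f(w_T)-f^*]$ over all such objectives and oracles. As usual, the worst instance may depend on the schedule and on $T$.

### 2.2 Convergence theory

All proofs are in Appendix A.

**Theorem 1 (Last-iterate error of WSqD).** *Fix $c_0>0$, $T_0\ge0$ and $\alpha\in(0,1)$. For every fixed $d\ge3$, as $T\to\infty$,*

$$
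\mathcal E_d(\eta^{\mathrm{WSqD}})=(1+o(1))\,\frac{\sqrt{1-\alpha}}{4-3\alpha}\,c_0G^2\,\frac{\log T}{\sqrt T}.
$$

*For $d=2$, the error is $\Theta(\sqrt{\log T/T})$. Both lower bounds hold with additive i.i.d. noise.*

**Remark 1.** Checkpoint averaging does not remove the logarithm. For $d\ge3$, Lemma 3 gives worst-case error $\Omega(\log T/\sqrt T)$ for every convex combination of the WSqD iterates with deterministic weights.

An *$\alpha$-continuation scheme* consists of an infinite base sequence $(\bar\eta_t)$ and, for each $T$, a schedule $\eta^T$ with $\eta^T_t=\bar\eta_t$ for $t<\tau$. The last $n$ steps are arbitrary, and neither part needs to be monotone or bounded. Define

$$
C_d(\alpha)=\inf_{\text{schemes}}\ \limsup_{T\to\infty}\ \frac{\sqrt T\,\mathcal E_d(\eta^T)}{G\sqrt{\log d}}.
$$

**Theorem 2 (No base phase can be reused).** *For every $\alpha\in(0,1]$ and $d\ge3$,*

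$$
\frac1{7\sqrt\alpha}\le C_d(\alpha)\le\sqrt{\frac8\alpha},\qquad\text{and}\qquad\lim_{d\to\infty}C_d(\alpha)=\sqrt{\frac8\alpha}.
$$

*The upper bound is achieved by the zero base followed by a linear cooldown.*

The same construction determines the error of schedules that know the horizon.

**Theorem 3 (Exact error of a schedule shape).** *Let $\varphi:[0,1]\to[0,\infty)$ be Lipschitz and positive on $(0,1)$, with $\varphi(1)=0$. Put $\Lambda(x)=\int_x^1\varphi$ and $\eta_t=G^{-1}\sqrt{(\log d)/T}\,\varphi(t/T)$. As $d\to\infty$, both the lower and the upper limit in $T$ of $\sqrt T\,\mathcal E_d(\eta)/(G\sqrt{\log d})$ converge to*

$$
\frac1{\Lambda(0)}+\frac12\int_0^1\frac{\varphi(x)^2}{\Lambda(x)}\,dx.\tag{4}
$$

By Theorem 2, reusing the base phase requires a change to the update itself. We state the remedy for a general geometry.

Let $\mathcal W$ be compact and convex. Let $\psi$ be continuous on $\mathcal W$, $1$-strongly convex in a norm $\|\cdot\|$, and differentiable at the iterates. Read Assumption 1 in the dual norm, and put $R^2=\max_uD_\psi(u,w_1)$. For $\gamma_t\in(0,1]$, consider

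$$
w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\Big\{\gamma_t\big[\eta_t\langle\widehat g_t,w\rangle+D_\psi(w,w_t)\big]+(1-\gamma_t)D_\psi(w,w_1)\Big\}.\tag{5}
$$

This is the stabilization that Fang et al. (2020) introduced for regret minimization. For the entropy, $R^2=\log d$, and (5) performs (3) and then multiplies the logits by $\gamma_t$.

**Theorem 4 (WSqD with weight decay).** *Run (5) with the schedule (1). Take $\gamma_t=\eta_{t+1}/\eta_t$ for $t<\tau$ and $\gamma_t=1$ afterwards. If $\alpha\le1/2$ and $T\ge\max\{2T_0,4/\alpha\}$, then*

$$
\mathbb E[f(w_T)-f^*]\le\Big(\frac{R^2}{c_0}+c_0G^2\Big)\frac{7+\log(1/\alpha)}{\sqrt T}.
$$

The base phase of this method, including its weight decay, does not depend on $T$.

**Why three coordinates suffice.** Take two slightly suboptimal coordinates with opposite noise, and add a convex penalty that keeps their weights nearly equal. Each noisy step multiplies their total weight by about $\cosh(G\eta_t)$, and the penalty rebalances them at almost no cost. The pair therefore gains a factor of about $e^{G^2V/2}$ over a third, optimal coordinate. This hides an objective gap of $G^2V/(2S)$. The weight decay in Theorem 4 has $1-\gamma_t\approx\eta_t^2/(2c_0^2)$, which is of the same order as this gain per step.

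**A factor of two between cooldown and averaging.** For the Euclidean subgradient method, linear decay matches averaging exactly, including the constant (Zamani and Glineur, 2023). On the simplex, averaging guarantees $G\sqrt{2\log d/T}$. Theorem 2 with $\alpha=1$ shows that the best last iterate has asymptotically twice this error, and that linear decay is an optimal shape.

**The role of the shift.** For fixed $\alpha$ and $T\ge2T_0$, Lemma 1 bounds the error of WSqD by $O((\log d+G^2V)/(c_0\sqrt T))$, where $V=O\big(c_0^2\log(e+T/(1+T_0))\big)$. The loss therefore appears only when training is extended far beyond $T_0$.

## 3 Related work

**Last-iterate convergence.** Jain et al. (2021) first obtained the optimal last-iterate rate with a known horizon. Upper bounds of the form (4) appear, up to constants and discretization, in Defazio et al. (2023), Liu and Zhou (2024) and Schaipp et al. (2025). Our Lemma 1 without weight decay is a version of these bounds. The new content of Theorems 1–3 lies in the matching lower bounds and the case $d=2$. Exact last-iterate constants were known in Euclidean geometry (Zamani and Glineur, 2023; Condat and Richtárik, 2026).

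**Unknown horizons.** Kornowski and Shamir (2026) showed that $\Theta(\sqrt{\log T/T})$ is the best last-iterate rate of a fully horizon-free schedule on a bounded Euclidean domain. Li et al. (2026) characterized the time-uniform rates of such schedules on unconstrained smooth problems. Neither result allows a horizon-dependent cooldown. In online learning, the known remedies for an infinite Bregman diameter are dual averaging (Nesterov, 2009) and stabilization (Fang et al., 2020). Theorem 4 combines the latter with a cooldown to control the last iterate.

**Borrowed ideas.** The growth of a rebalanced pair of volatile assets is classical in portfolio theory (Cover, 1991). Making the objective climb along the trajectory follows the spirit of Harvey et al. (2019). Using a Moreau envelope as a potential is due to Davis and Drusvyatskiy (2019).

## 4 Conclusion

The finite Bregman diameter in the analysis of WSqD cannot be dropped. Under the entropy, WSqD loses a logarithm, and every horizon-free base that avoids such a loss makes asymptotically negligible progress. Weight decay proportional to the squared learning rate makes the base phase useful again.

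These are worst-case results for convex objectives and deterministic schedules, and we report no experiments. The lower bounds in Theorems 2 and 3 use noise that depends on the time and the iterate, as Assumption 2 permits. We do not know whether the constant $\sqrt8$ persists under i.i.d. noise, or the exact value of $C_d(\alpha)$ for fixed $d$.

## A Convergence analysis (proofs of Theorems 1–4)

The analysis has two parts.

- **Part I: an upper bound (Lemma 1).** We track a Moreau envelope whose parameter is the remaining sum of learning rates.
- **Part II: lower bounds (Lemmas 2–4).** We quantify the gain of one rebalanced group of coordinates, and then stack several groups.

Write $S_t=\sum_{r=t}^{T-1}\eta_r$, so that $S=S_1$. Replacing $(f,\widehat g,\eta)$ by $(f/G,\widehat g/G,G\eta)$ leaves the iterates unchanged. We therefore take $G=1$ throughout.

### A.1 Proof of Part I

**Lemma 1.** *Run (5). Choose any $A_T>0$ and define $A_t=\eta_t+A_{t+1}/\gamma_t$. For every $1\le k\le T$,*

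$$
\mathbb E[f(w_T)-f^*]\le\frac{\mathbb E D_\psi(w^*,w_k)}{A_k}+\sum_{t=k}^{T-1}\frac{\gamma_t\eta_t^2/2+(1-\gamma_t)R^2}{A_{t+1}}+\frac{A_T}2.
$$

*Proof.* The objective $\Psi$ in (5) equals $\psi$ plus an affine function. Optimality of $w_{t+1}$ thus gives $\Psi(u)\ge\Psi(w_{t+1})+D_\psi(u,w_{t+1})$ for all $u\in\mathcal W$. Strong convexity gives $\Psi(w_{t+1})\ge\gamma_t(\eta_t\langle\widehat g_t,w_t\rangle-\eta_t^2/2)$. With $E_t=\gamma_t\eta_t^2/2+(1-\gamma_t)R^2$, it follows that

$$
D_\psi(u,w_{t+1})\le\gamma_t\big[D_\psi(u,w_t)-\eta_t\langle\widehat g_t,w_t-u\rangle\big]+E_t.\tag{6}
$$

Let $M_t=\min_u\{f(u)+D_\psi(u,w_t)/A_t\}$. Let $u_t$ be the unique minimizer, which is $\mathcal F_t$-measurable, and put $D_t=D_\psi(u_t,w_t)$. Comparing with $u=w_t$ shows that $f(w_t)-f(u_t)\ge D_t/A_t$. By (6), unbiasedness and convexity,

$$
\mathbb E[D_\psi(u_t,w_{t+1})\mid\mathcal F_t]\le\gamma_t\Big(1-\frac{\eta_t}{A_t}\Big)D_t+E_t=\frac{A_{t+1}}{A_t}D_t+E_t.
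$$

Using $u_t$ as a candidate in $M_{t+1}$ gives $\mathbb E M_{t+1}\le\mathbb E M_t+E_t/A_{t+1}$. To finish, note that $M_k\le f^*+D_\psi(w^*,w_k)/A_k$ and

$$
M_T\ge f(w_T)+\min_{x\ge0}\{-x+x^2/(2A_T)\}=f(w_T)-A_T/2.\qquad\square
$$

Consider a linear cooldown, with $\eta_t=\kappa(T-t)$ and $\gamma_t=1$ for $t\ge\tau$. Choosing $A_T=\kappa$ gives

$$
A_\tau\ge\frac{\kappa n(n+1)}2,\qquad\sum_{t=\tau}^{T-1}\frac{\eta_t^2}{2A_{t+1}}+\frac{A_T}2=\kappa\Big(\frac12+\sum_{i=1}^n\frac{i^2}{i^2-i+2}\Big)\le\kappa(n+\log n).\tag{7}
$$

Here the term $i=1$ equals $1/2$, and each other term is at most $1+1/i$.

### A.2 Proof of Part II

#### A.2.1 The instances

Fix $\varepsilon\le1/20$ with $1/\varepsilon$ a positive integer, and fix $\beta\in(0,\varepsilon]$. Set

$$
\theta=\tanh\varepsilon,\qquad\sigma=1-3\varepsilon,\qquad\nu=1-10\varepsilon,\qquad b=\beta\varepsilon^2.
$$

Partition the coordinates into nonempty groups $I_0,\dots,I_m$. Split each $I_j$ with $j\ge1$ into equal halves $I_j^\pm$. Put

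$$
e_j=\mathbf 1_{I_j},\qquad v_j=\mathbf 1_{I_j^+}-\mathbf 1_{I_j^-},\qquad e_{\ge j}=\sum_{l\ge j}e_l,\qquad W_j(w)=\langle e_{\ge j},w\rangle.
$$

For $\lambda_j\ge0$ with $\sum_j\lambda_j\le\varepsilon$, define

$$
f(w)=\sum_{j=1}^m\Big[\beta\big(|\langle v_j,w\rangle|-\theta\langle e_j,w\rangle\big)_++\lambda_j\big(W_j(w)-\varepsilon\big)_+\Big].
$$

This function is convex and nonnegative, and it vanishes at points supported on $I_0$. Hence $f^*=0$. Its subgradients have $\ell_\infty$ norm at most $3\varepsilon$. On the simplex,

$$
f(w)\ge\big(W_m(w)-\varepsilon\big)\sum_j\lambda_j.\tag{8}
$$

Let $s_{t,j}=\operatorname{sign}\langle v_j,w_t\rangle$ if $|\langle v_j,w_t\rangle|>\theta\langle e_j,w_t\rangle$, and let $s_{t,j}=0$ otherwise. The oracle is

$$
\widehat g_t=\sum_{j=1}^m\Big[\beta\big(s_{t,j}v_j-\theta|s_{t,j}|e_j\big)+\lambda_j\mathbf 1\{W_j(w_t)>\varepsilon\}\,e_{\ge j}+\sigma a_{t,j}\xi_tv_j\Big].
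$$

The $\xi_t$ are independent uniform signs. The switches $a_{t,j}\in\{0,1\}$ are $\mathcal F_t$-measurable and will be chosen below. Assumptions 1 and 2 hold with $G=1$.

Consider the unnormalized weights $\exp(-\sum_{r<t}\eta_r\widehat g_r(i))$. For $i\in I_j^\pm$, the logarithm of this weight is $\pm z_{t,j}+p_{t,j}-\sum_{l\le j}\lambda_lL_{t,l}$. Here $z_{1,j}=p_{1,j}=0$ and

$$
z_{t+1,j}=z_{t,j}-\eta_t(\beta s_{t,j}+\sigma a_{t,j}\xi_t),\qquad p_{t+1,j}=p_{t,j}+\beta\theta\eta_t|s_{t,j}|,
$$

$$
L_{t,l}=\sum_{r<t}\eta_r\mathbf 1\{W_l(w_r)>\varepsilon\}.
$$

Since $\langle v_j,w_t\rangle/\langle e_j,w_t\rangle=\tanh z_{t,j}$, we have $s_{t,j}=\operatorname{sign}(z_{t,j})\mathbf 1\{|z_{t,j}|>\varepsilon\}$. With the convention $z_{t,0}=p_{t,0}=0$, the total weight of group $j$ is

$$
X_{t,j}=|I_j|\,e^{p_{t,j}}\cosh(z_{t,j})\exp\Big(-\sum_{l=1}^j\lambda_lL_{t,l}\Big).\tag{9}
$$

#### A.2.2 The gain from rebalancing

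Define the even convex function $h$ and the potential $\Phi$ by

$$
h(z)=\sigma\int_0^{|z|}\min\{x,\varepsilon+\varepsilon^2\}\,dx,\qquad\Phi_{t,j}=p_{t,j}+h(z_{t,j}).
$$

We have $|h'|\le\varepsilon-2\varepsilon^2\le\theta-\varepsilon^2$. Also $h\le\log\cosh$, because $\tanh$ is increasing and $\tanh x\ge\sigma x$ on $[0,2\varepsilon]$.

**Lemma 2.** *Fix a group $j\ge1$ and drop its index. Let $\Delta=\Phi_{t+1}-\Phi_t$. Then $\Delta\ge-\eta_t$ always, and $\Delta\ge0$ if $a_t=0$. Moreover,*

$$
\mathbb E[e^{-\Delta}\mid\mathcal F_t]\le\exp\big(-\tfrac\nu2\,\eta_t\min\{\eta_t,b\}\big)
$$

*in each of the following cases:*

1. *$|z_t|>\varepsilon$ and $a_t=0$;*
2. *$|z_t|>\varepsilon$, $a_t=1$ and $\eta_t\le b$;*
3. *$|z_t|\le\varepsilon$ and $a_t=1$.*

*Proof.* Write $z=z_t$ and $\eta=\eta_t$. The bound $\Delta\ge-\eta$ holds because $p$ never decreases, $|z_{t+1}-z|\le\eta$ and $|h'|\le1$. If $|z|\le\varepsilon$ and $a_t=0$, then $\Delta=0$.

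If $|z|>\varepsilon$, convexity of $h$ gives

$$
\Delta\ge\beta\theta\eta-h'(z)\eta(\beta s_t+\sigma a_t\xi_t)\ge b\eta-h'(z)\sigma a_t\eta\xi_t.
$$

This proves case 1, and it shows that $\Delta\ge0$ there. In case 2 it gives $\mathbb E[e^{-\Delta}\mid\mathcal F_t]\le e^{-b\eta+\varepsilon^2\eta^2/2}\le e^{-\eta^2/2}$.

In case 3, put $y=\sigma\eta$. Then $\Delta=\mu-\zeta\xi_t$, where

$$
\mu=\frac{h(z+y)+h(z-y)}2-h(z),\qquad\zeta=\frac{h(z+y)-h(z-y)}2.
$$

The function $h$ is convex, and $h''=\sigma$ on $(z-\varepsilon^2,z+\varepsilon^2)$. Therefore

$$
\mu\ge\sigma\int_0^y\min\{x,\varepsilon^2\}\,dx\ge\frac{\sigma^3}2\,\eta\min\{\eta,\varepsilon^2\}.
$$

Since $h$ is even, $\zeta=\frac12\int_0^z(h'(x+y)-h'(x-y))\,dx$. Thus $|\zeta|\le\varepsilon\min\{\eta,\varepsilon\}$, which implies $\zeta^2\le\varepsilon\eta\min\{\eta,\varepsilon^2\}$. Finally,

$$
\mathbb E[e^{-\Delta}\mid\mathcal F_t]=e^{-\mu}\cosh\zeta\le e^{-\mu+\zeta^2/2}.
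$$

The claim follows from $\sigma^3-\varepsilon\ge\nu$ and $b\le\varepsilon^2$. $\square$

#### A.2.3 One rebalanced group

For $m=1$ and $d\ge3$, take $|I_1|=2\lfloor(d-1)/2\rfloor$. Then $|I_0|/|I_1|\le4/d$. By (9) and Jensen's inequality,

$$
\mathbb E\frac{X_{t,0}}{X_{t,1}}\le\frac4d\,e^{\lambda_1(S-S_t)}\,\mathbb E e^{-\Phi_{t,1}},\qquad\mathbb E W_1(w_t)\ge\frac1{1+\mathbb E[X_{t,0}/X_{t,1}]}.\tag{10}
$$

**Lemma 3.** *Let $d\ge3$, $b_0=1/8000$ and $Q=\sum_t\eta_t\min\{\eta_t,b_0\}$. Every schedule satisfies*

$$
\mathcal E_d(\eta)\ge\frac17\min\Big\{\frac1{20},\ \frac{\log d+Q/4}S\Big\},
$$

*where the ratio is $+\infty$ if $S=0$. If the schedule is non-increasing, the same bound holds for every convex combination of the iterates with deterministic weights.*

*Proof.* Take $\varepsilon=\beta=1/20$, so that $b=b_0$ and $\nu=1/2$. Let $\lambda_1$ be the displayed minimum. Set $a_{t,1}=1$ exactly when $|z_{t,1}|\le\varepsilon$.

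Every step falls under case 1 or case 3 of Lemma 2, so $\mathbb E e^{-\Phi_{T,1}}\le e^{-Q/4}$. By (10), $\mathbb E W_1(w_T)\ge1/5$. Then (8) gives expected error at least $(1/5-1/20)\lambda_1\ge\lambda_1/7$.

If the schedule is non-increasing, so is $\min\{\eta_t,b_0\}$. Hence, for every $t$,

$$
\lambda_1(S-S_t)\le\log d+\frac14\sum_{r<t}\eta_r\min\{\eta_r,b_0\}.
$$

Thus $\mathbb E W_1(w_t)\ge1/5$ for every $t$. The last claim follows because the right side of (8) is affine in $w$. $\square$

#### A.2.4 Several rebalanced groups

**Lemma 4.** *Suppose that $S>0$, $\beta\max_t\eta_t\le\varepsilon$ and $d\ge\varepsilon^{-m-2}$. Let $1=t_0<\dots<t_m=T$, and define*

$$
V_j=\sum_{t_{j-1}\le t<t_j}\eta_t^2\,\mathbf 1\{\eta_t\le b\},\qquad U_j=\frac\nu2V_j+\mathbf 1\{j=1\}\log d-3\log\frac1\varepsilon.
$$

*Then*

$$
\mathcal E_d(\eta)\ge(1-3\varepsilon)\min\Big\{\varepsilon,\ \sum_{j:\,U_j>0}\frac{U_j}{S_{t_{j-1}}}\Big\}.
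$$

*Proof.* We have $U_1\ge0$. Merge each block $j\ge2$ with $U_j\le0$ into its predecessor. This preserves the hypotheses and does not decrease the claimed bound. We may therefore assume that $U_j>0$ for all $j\ge2$.

Choose $0\le\lambda_j\le U_j/S_{t_{j-1}}$ so that $\sum_j\lambda_j$ equals the displayed minimum.

**Step 1: groups and switches.** Let $K=2\lfloor(d-1)\varepsilon^{m-1}/2\rfloor$. Choose the groups so that $|I_j\cup\dots\cup I_m|=K\varepsilon^{-(m-j)}$ for $j\ge1$. These groups have even sizes. Moreover, $1\le|I_0|\le2\varepsilon^{-(m-1)}$ and $K\ge d\varepsilon^{m-1}/2$. Consequently,

$$
\frac{|I_0|}{|I_m|}\le\frac{\varepsilon^{-2m}}d,\qquad\frac{|I_i|}{|I_m|}\le\varepsilon^{-(m-i)}\quad(i\ge1).\tag{11}
$$

Set $a_{t,j}=1$ exactly when $t<t_j$, $\eta_t\le b$ and $|z_{t,j}|\le\varepsilon$. All groups use the same signs $\xi_t$. Hence groups $j,\dots,m$ have identical values of $(z,p)$ up to and including time $t_j$.

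**Step 2: the $j$-th penalty is inactive before block $j$.** We claim that $W_j(w_t)\le\varepsilon$ whenever $j\ge2$ and $t\le t_{j-1}$. Argue by induction on $t$.

The induction hypothesis gives $L_{t,l}=0$ for all $l\ge j$. By (9) and Step 1, the weights of groups $j-1,\dots,m$ are then proportional to their sizes. Thus $W_j(w_t)=\varepsilon W_{j-1}(w_t)\le\varepsilon$, which proves the claim. It follows that

$$
\lambda_jL_{T,j}\le\lambda_jS_{t_{j-1}}\le U_j\qquad(1\le j\le m).\tag{12}
$$

**Step 3: a group stops gaining when its noise stops.** A noisy step starts in $[-\varepsilon,\varepsilon]$ and has length at most $b\le\varepsilon$. Any other step that moves $z$ starts outside this interval and moves toward zero by $\beta\eta_t\le\varepsilon$. Hence $|z_{t,i}|\le2\varepsilon$ at all times.

After time $t_i$, the quantity $|z_{t,i}|$ only decreases, and $p_{t,i}$ increases by $\theta$ times that decrease. Therefore

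$$
p_{T,i}+\log\cosh z_{T,i}\le p_{t_i,i}+4\varepsilon^2\le\Phi_{t_i,m}+4\varepsilon^2.\tag{13}
$$

This also holds for $i=0$.

**Step 4: the last group takes almost all the weight.** For group $m$, each step with $\eta_t\le b$ falls under case 1 or case 3 of Lemma 2. Every other step has $a_{t,m}=0$. Thus

$$
\mathbb E e^{-(\Phi_{T,m}-\Phi_{t_i,m})}\le\exp\Big(-\frac\nu2\sum_{j>i}V_j\Big).
$$

Combine this with (9), (11), (12) and (13). For $0\le i<m$, we obtain

$$
\mathbb E\frac{X_{T,i}}{X_{T,m}}\le e^{4\varepsilon^2}\frac{|I_i|}{|I_m|}\exp\Big(\sum_{j>i}\big(U_j-\tfrac\nu2V_j\big)\Big)\le e^{4\varepsilon^2}\varepsilon^{m-i}.
$$

Summing over $i$ gives $\mathbb E[1-W_m(w_T)]\le2\varepsilon$. The lemma now follows from (8). $\square$

### A.3 Proof of Theorem 1

For the schedule (1),

$$
V=c_0^2\log T+O(1),\qquad S=(1+o(1))\,c_0\sqrt T\,\frac{4-3\alpha}{2\sqrt{1-\alpha}}.
$$

The claim for $d\ge3$ is therefore that $\mathcal E_d=(1+o(1))V/(2S)$.

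**Upper bound for $d\ge3$.** Apply Lemma 1 with $\gamma_t=1$ and $k=1$, and fix a small $\delta>0$. For $t\le\delta T$ we have $A_{t+1}\ge S-2c_0\sqrt{\delta T}$. The remaining base steps satisfy $\sum\eta_t^2=O_\delta(1)$ and $A_{t+1}\ge A_\tau=\Omega(\sqrt T)$. Together with (7), this gives

$$
\mathcal E_d\le\frac V{2(S-2c_0\sqrt{\delta T})}+O_\delta(T^{-1/2}).
$$

Let $T\to\infty$ and then $\delta\to0$.

**Lower bound for $d\ge3$.** Take $m=1$, $\beta=\varepsilon$ and $a_{t,1}\equiv1$. The noise is then additive and i.i.d. The number and the size of the steps exceeding $b$ are bounded independently of $T$. Lemma 2 thus gives $\mathbb E e^{-\Phi_{T,1}}\le e^{-\nu V/2+O(1)}$.

Choose $\lambda_1=(1-\varepsilon)\nu V/(2S)$, which is at most $\varepsilon$ for large $T$. Since $V\to\infty$, (10) gives $\mathbb E W_1(w_T)\to1$. By (8), the expected error is at least $(1-\varepsilon-o(1))\lambda_1$. Let $\varepsilon\to0$.

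**Lower bound for $d=2$.** Let $y_t=\log(w_t(1)/w_t(2))$. Take $f(w)=\lambda w(1)$ and $\widehat g_t=(\lambda+\xi_t/2,\,0)$, with $\lambda=\sqrt V/(2S)\le1/2$. Then $2y_T=-\sqrt V-\sum_t\eta_t\xi_t$.

The steps are bounded and $V\to\infty$. By the central limit theorem, $\mathbb P(y_T\ge0)$ tends to a positive constant. On this event, the error is at least $\lambda/2=\Omega(\sqrt{\log T/T})$.

**Upper bound for $d=2$.** Let $y^*\in[-\infty,\infty]$ be the log-odds of $w^*$. Let $J\subset\mathbb R$ be the closed interval between $0$ and $y^*$.

The mean subgradient $g_t$ satisfies $\langle g_t,w_t-w^*\rangle\ge0$. Hence, whenever $y_t\notin J$, the mean increment of $y_t$ is zero or points toward $J$. The increments have size at most $2\eta_t$. Expanding the squared distance to the projection of $y_t$ onto $J$ gives

$$
\mathbb E\operatorname{dist}(y_{t+1},J)^2\le\mathbb E\operatorname{dist}(y_t,J)^2+4\eta_t^2.
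$$

As a function of the log-odds of $w$, the divergence $D_\psi(w^*,w)$ has derivative $w(1)-w^*(1)$. It is therefore $1$-Lipschitz, and on $J$ it is at most its value at $0$, which is at most $\log2$. Thus $\mathbb E D_\psi(w^*,w_\tau)\le\log2+2\sqrt V$. Lemma 1 with $k=\tau$, together with (7), gives error $O(\sqrt{\log T/T})$. $\square$

### A.4 Proof of Theorem 2

For the upper bound, use the zero base and a linear cooldown with $\kappa=\sqrt{2\log d/n^3}$. By Lemma 1 and (7), the error is at most

$$
\frac{2\log d}{\kappa n^2}+\kappa(n+\log n)=(1+o(1))\sqrt{\frac{8\log d}n}.
$$

For the lower bounds, fix $d\ge3$ and a scheme. We may assume that $\mathcal E_d(\eta^T)\le B/\sqrt T$ for some $B$ and all large $T$, since otherwise there is nothing to prove. Asymptotic notation below refers to $T\to\infty$.

**Step 1: the base is square-summable.** For large $T$, Lemma 3 gives

$$
\log d+Q/4\le7BS/\sqrt T.
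$$

Splitting the steps at $b_0$ and applying Cauchy–Schwarz gives $S\le\sqrt{TQ}+Q/b_0$. These two inequalities imply $Q=O(1)$ and $S=\Theta(\sqrt T)$. Hence $\max_t\eta^T_t=O(1)$ and $V=O(1)$.

If $\alpha<1$, then $\tau\to\infty$, and so $\sum_t\bar\eta_t^2<\infty$. For every fixed $k$,

$$
\sum_{t\le T}\bar\eta_t\le\sum_{t\le k}\bar\eta_t+\Big(T\sum_{t>k}\bar\eta_t^2\Big)^{1/2}.
$$

The base steps therefore sum to $o(\sqrt T)$. If $\alpha=1$, there are no base steps.

Given a fixed threshold $b>0$, call a step *regular* if it belongs to the cooldown and is at most $b$. There are at most $n$ regular steps. The other steps sum to at most $o(\sqrt T)+V/b=o(S)$.

**Step 2: every dimension.** Take the threshold $b_0$. Cauchy–Schwarz over the regular steps gives $Q\ge(1-o(1))S^2/n$. By Lemma 3,

$$
\mathcal E_d\ge\frac{1-o(1)}7\Big(\frac{\log d}S+\frac S{4n}\Big)\ge\frac{1-o(1)}7\sqrt{\frac{\log d}n}.
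$$

**Step 3: the sharp constant.** Fix $\varepsilon$ and $m$, and suppose that $\log d>6m^2\log(1/\varepsilon)$. By Step 1, we can fix $\beta\le\varepsilon$ such that $\beta\max_t\eta_t^T\le\varepsilon$ for all large $T$. Use the threshold $b=\beta\varepsilon^2$.

For $0\le j<m$, let $t_j$ be the first $t$ with $S_t\le S(1-j/m)^2$, and let $t_m=T$. Each step is $o(S)$, so these times are distinct for large $T$.

Write $i=m-j+1$. Then $S_{t_{j-1}}=(1+o(1))Si^2/m^2$, and the regular steps of block $j$ sum to $(1+o(1))S(2i-1)/m^2$. Let $n_j$ be their number, so that $\sum_jn_j\le n$. Put $H_m=\sum_{i\le m}1/i$. Two applications of Cauchy–Schwarz give

$$
\sum_j\frac{V_j}{S_{t_{j-1}}}\ge(1-o(1))\frac S{m^2}\sum_j\frac{(2-1/i)^2}{n_j}\ge(1-o(1))\frac Sn\Big(2-\frac{H_m}m\Big)^2.
$$

Also, $\sum_j1/S_{t_{j-1}}\le2m^2/S$ for large $T$. Since $\mathcal E_d\to0$, the minimum in Lemma 4 is eventually its second argument. Therefore

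$$
\begin{aligned}\mathcal E_d&\ge(1-3\varepsilon-o(1))\Big[\frac{\log d-6m^2\log(1/\varepsilon)}S+\frac{\nu S}{2n}\Big(2-\frac{H_m}m\Big)^2\Big]\\&\ge(1-3\varepsilon-o(1))\Big(2-\frac{H_m}m\Big)\sqrt{\frac{2\nu\big(\log d-6m^2\log(1/\varepsilon)\big)}n}.\end{aligned}
$$

Since $n/T\to\alpha$, this gives a lower bound on the limit superior that does not depend on the scheme. Let $d\to\infty$, then $m\to\infty$ and $\varepsilon\to0$. We obtain $\liminf_dC_d(\alpha)\ge\sqrt{8/\alpha}$. $\square$

### A.5 Proof of Theorem 3

**Lower bound.** Apply Lemma 4 with $\beta=\varepsilon$ and $t_j=\lceil jT/m\rceil$ for $j\ge1$. For large $T$, all steps are at most $b$. As $T\to\infty$,

$$
V_j\to\log d\int_{(j-1)/m}^{j/m}\varphi^2,\qquad\frac{S_{t_{j-1}}}{\sqrt{T\log d}}\to\Lambda\Big(\frac{j-1}m\Big).
$$

Letting $d\to\infty$ and then $\varepsilon\to0$ gives the lower bound

$$
\frac1{\Lambda(0)}+\frac12\int_0^1\frac{\varphi(x)^2}{\Lambda(\lfloor mx\rfloor/m)}\,dx.
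$$

By Fatou's lemma, its lower limit as $m\to\infty$ is at least (4).

**Upper bound.** Write $\varphi_t=\varphi(t/T)$, and apply Lemma 1 with $A_T=\delta\sqrt{(\log d)/T}$. The normalized error is at most

$$
\frac T{\delta+\sum_t\varphi_t}+\frac1{2T}\sum_{t<T}\frac{T\varphi_t^2}{\delta+\sum_{r>t}\varphi_r}+\frac\delta2.
$$

Let $\ell$ be the Lipschitz constant of $\varphi$. Since $\varphi(1)=0$,

$$
\sum_{r\ge t}\varphi_r\ge\sum_{i\ge0}(\varphi_t-\ell i/T)_+\ge\frac{T\varphi_t^2}{2\ell}.
$$

The summands in the error bound are therefore at most $2\ell(1+\max\varphi/\delta)$. By dominated convergence, the bound tends to (4) plus $\delta/2$. Let $\delta\to0$. $\square$

### A.6 Proof of Theorem 4

Apply Lemma 1 with $k=1$ and $A_T=\kappa=\eta_\tau/n$. Put $P=\tau+(n-1)/2$. The hypotheses give $T/2\le P\le T$, $\tau\ge T/4$ and $n-1\ge3\alpha T/4$.

For $t<\tau$, the choice of $\gamma_t$ gives $A_t/\eta_t=1+A_{t+1}/\eta_{t+1}$. By (7), $A_\tau/\eta_\tau\ge(n+1)/2$. Hence $A_{t+1}\ge\eta_{t+1}(P-t)$ for $0\le t<\tau$.

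The initial term is at most $R^2/(\eta_1P)\le2R^2/(c_0\sqrt T)$. By (7), the cooldown and the terminal term contribute at most $2\eta_\tau\le4c_0/\sqrt T$.

Each base step $t<\tau$ contributes at most

$$
\frac{\eta_t/2+R^2(1/\eta_{t+1}-1/\eta_t)}{P-t}\le\Big(\frac{R^2}{c_0}+c_0\Big)\frac1{2\sqrt t\,(P-t)}.
$$

Splitting the sum at $t=P/2$ gives

$$
\sum_{t<\tau}\frac1{2\sqrt t\,(P-t)}\le\frac1{\sqrt{2P}}\Big(2+\log\frac P{n-1}\Big)\le\frac{3+\log(1/\alpha)}{\sqrt T}.
$$

Adding the three contributions and restoring $G$ proves the theorem. $\square$
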